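# Optimal Separation for Clustering Matrix Normal Mixtures with Bounded-Degree Precision Graphs from a Square-Root Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse row and column precision matrices are used to cluster matrix data when the sample is small. We determine how small the sample can be, and how far apart the clusters must be, when no eigenvalue bounds are assumed. Consider $n$ matrices of size $p\times q$, $p\ge q$, from a fixed number of clusters with weights bounded below. Each cluster has its own arbitrary mean and its own row and column precision matrices. The graphs of these matrices have bounded degree and are either known or have edges above a detection level. If $n\gtrsim \sqrt p\log(2p)/q+\log^2(2p)$, any prescribed misclassification rate is attained once the symmetrized Kullback–Leibler divergence between clusters exceeds a constant times $1+\sqrt{pq/n}$. This separation is necessary even when the covariance is known. If $(n+2)q\le\sqrt{2p}-3$, there is a row graph of degree six for which no separation allows a method to beat guessing in the worst case. For nonseparable nearest-neighbor models of $p\times p$ images, the corresponding sample threshold is $p$, up to a logarithm. The procedure uses exhaustive search and does not run in polynomial time.

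**Keywords:** clustering; matrix normal distribution; sparse precision matrix; minimax separation; unbiased estimation

## 1. Introduction

A Gaussian mixture for matrix data has many covariance parameters. Ref. [1] reduces their number by giving each cluster a separable covariance, and Ref. [2] adds a penalty on the mean matrices. Heo and Baek [3] also penalize the row and column precision matrices, following the vector models of [4,5]. They argue by counting parameters that this helps when the sample is small. Their limit theory keeps the dimension fixed, so it does not say how many observations are needed or how much accuracy is lost by not knowing the covariances.

High-dimensional guarantees for related EM-type methods [6–8] assume bounded eigenvalues, sparse means or discriminants, and a good starting value. Eigenvalue bounds are restrictive for images, whose neighboring pixels can be almost collinear. They also depend on the units of measurement.

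Less is known without such bounds. For two clusters in dimension $d$ with known covariance, Ref. [9] shows that the critical squared Mahalanobis distance for consistent clustering is $1+\sqrt{d/n}$. Ref. [10] handles an arbitrary common covariance, with $n$ nearly linear in $d$. For one matrix normal population, Ref. [11] estimates both factors from about $p/q$ observations, up to logarithms; see [12] for tensors. A sparse graph can be recovered from logarithmically many observations regardless of conditioning [13]. Likewise, the maximum likelihood estimator (MLE) in a graphical model can exist for very small samples [14], four in the planar case [15]. We show that these last two facts do not make clustering possible at such sample sizes.

The contributions of this paper are as follows.

(1) For separable mixtures with bounded-degree graphs, known or with detectable edges, we attain the known-covariance separation from about $\sqrt p/q$ observations, up to logarithmic terms (Theorem 1). The clusters may differ in their means, their covariances, or both.

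(2) For any known linear precision pattern with $D$ parameters in dimension $d$, order $\sqrt D\log(2d)$ observations suffice at separation $1+\sqrt{(d+D)/n}$ (Theorem 2). This includes sample sizes at which the components cannot be learned in total variation, since that takes order $D$ observations in a graphical model [16].

(3) The separation in Theorem 1 is optimal up to a constant. For degree at least six, its sample size is optimal up to logarithmic terms (Theorem 3). Without sparsity of the row precision, about $p/q$ observations are necessary, even if the means differ in one entry.

(4) The main tool is a smoothed version of the unbiased estimator of a precision matrix. At the square-root sample size, it has the parametric relative Frobenius error and is also accurate in every fixed direction (Proposition 1).

Two earlier results have a related flavor. Ref. [17] obtains a square-root law for learning linear matrix families from matrix–vector products. Ref. [18] uses ill-conditioned fields on grids to prove lower bounds for preconditioned lasso methods. Neither concerns mixtures. Borrowed techniques are credited where they are used.

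Section 2 gives the model, the procedure and the theorems. Section 3 applies them to common types of matrix data, and Section 4 discusses limitations. Appendix A contains a comparative table, and Appendices B–E contain the proofs.

## 2. Method

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Also, $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and $\mathrm{Sym}_d$ is the space of symmetric $d\times d$ matrices. Constants $C$ and $c$ may change from line to line.

### 2.1. Mixture Model with Sparse Precision Matrices

#### 2.1.1. Separation and Risk

Let $(X_i,z_i)$ be independent, with $P(z_i=g)=\pi_g\ge\pi_0$ for $g=1,\dots,G$. Given $z_i=g$, the observation $X_i\in\mathbb R^d$ has law $P_g=N(\mu_g,\Sigma_g)$. Put $K_g=\Sigma_g^{-1}$. Only $X_1,\dots,X_n$ are observed, and $G$ and $\pi_0$ are known.

The separation is $J=\min_{g\ne l}J_{gl}$, where, with $\delta=\mu_l-\mu_g$,

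$$J_{gl}=KL(P_g\|P_l)+KL(P_l\|P_g)=\tfrac12\{\delta^T(K_g+K_l)\delta+\mathrm{tr}(K_g\Sigma_l+K_l\Sigma_g-2I)\}.\tag{1}$$

It is affine invariant. For a common covariance, it equals the squared Mahalanobis distance.

A clustering rule $\hat z$ is fitted to the unlabeled sample and assessed on a new pair $(X_0,z_0)$. Its risk is

$$\mathcal R=E\min_{\sigma}P\{\sigma(\hat z(X_0))\ne z_0\mid \hat z\},$$

where $\sigma$ ranges over permutations of the labels.

#### 2.1.2. Definition of the Separable Model

In the separable model, the observations are vectorized $p\times q$ matrices with $p\ge q$, and $\Sigma_g=V_g\otimes U_g$. The graph of a precision matrix $K$ joins $i\neq j$ when $K_{ij}\ne0$. The strength of this edge is $|K_{ij}|/\sqrt{K_{ii}K_{jj}}$. We assume one of the following conditions.

**(K)** The graphs of all $U_g^{-1}$ lie in one known graph, and those of all $V_g^{-1}$ lie in another. Both known graphs have maximum degree at most $k$.

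**(U)** The graphs are unknown, may differ between clusters, and have maximum degree at most $k$. Every row edge has strength at least $C\sqrt{\log(2p)/(nq)}$. Every column edge has strength at least $C\sqrt{\log(2p)/(np)}$.

The constant in (U) is that of the result in which the condition is invoked.

### 2.2. Proposed Procedure

The clustering step needs precision estimators with the following property.

**Definition 1.** A symmetric, possibly randomized, estimator $\hat K$ based on $N$ independent $N(0,\Sigma)$ vectors is $(\rho,\alpha)$-accurate on a class if $\rho\ge1+\sqrt{d/N}$ and the following holds. For each $\Sigma$ in the class and each fixed $A\in\mathrm{Sym}_d$, with probability at least $1-\alpha$, the error $\Xi=\Sigma^{1/2}\hat K\Sigma^{1/2}-I$ satisfies

$$\|\Xi\|\le\rho,\qquad |\langle A,\Xi\rangle|\le\min\{\|A\|_*/100,\ \sqrt\rho\,\|A\|\}.\tag{2}$$

The MLE does not have this property in general. For a star graph with $\Sigma=I$ and $N\ll d$, its diagonal entry at the hub is of order $d/N$ instead of one.

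#### 2.2.1. Estimation in a Linear Pattern

Suppose that $\Sigma^{-1}$ lies in a known $D$-dimensional subspace $L\subset\mathrm{Sym}_d$. From half of the observations, compute the MLE $K_0$ of $\Sigma^{-1}$ in $L$, and output zero if it does not exist. Choose a basis $B_1,\dots,B_D$ of $L$ that is orthonormal for the inner product $\mathrm{tr}(K_0^{-1}AK_0^{-1}B)$.

For the other half, $x=(x_i)_i$, put $s(x)=(\sum_i x_i^TB_ax_i)_{a\le D}$. Let $\varphi_\tau$ be the $N(0,\tau^2I_D)$ density, and let $\zeta\sim N(0,I_D)$ be independent of the data. Define

$$\omega(y)=\int\varphi_\tau\{y-s(x')\}\,dx',\qquad \hat K=2\sum_a(\partial_a\log\omega)\{s(x)+\tau\zeta\}\,B_a .\tag{3}$$

The value of $\tau$ is given in Appendix B. Formally, $\tau=0$ gives the classical unbiased estimator of a natural parameter [19].

**Proposition 1.** *For each $\alpha\in(0,1)$ there is $C$ with the following property. If $N\ge C\sqrt D\log(2d)$ and $\Sigma^{-1}\in L$, then the law of $\Sigma^{1/2}\hat K\Sigma^{1/2}-I$ is within total variation distance $\alpha$ of that of a random matrix $\Xi$ satisfying*

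$$E\|\Xi\|^2\le \frac{CD}{N},\qquad E\langle A,\Xi\rangle^2\le C\Big(\frac1N+\frac D{N^2}\Big)\|A\|^2\quad(A\in\mathrm{Sym}_d).$$

#### 2.2.2. Estimation in the Separable Model

Estimator (3) needs independent vectors. We therefore estimate the column precision, whiten the columns, and multiply each matrix by a random orthogonal matrix. The resulting columns are close in total variation to an independent sample, and (3) is applied to them. Appendix C gives the details.

**Proposition 2.** *For each $\alpha\in(0,1)$ and $k$ there is $C$ with the following property. Assume (K), or (U) with $N$ in place of $n$. If $N\ge C\{\sqrt p\log(2p)/q+\log^2(2p)\}$, there is a $(\rho,\alpha)$-accurate estimator of $(V\otimes U)^{-1}$ with $\rho=C(1+\sqrt{pq/N})$.*

#### 2.2.3. Clustering Step

Let $m$ be a constant multiple of $N$. The constants $\beta$ and $R$ below are chosen in Appendix D.

1. For every set $I\subset\{1,\dots,m\}$ of size $N+1$, apply the precision estimator to $N$ orthonormal contrasts of $(X_i)_{i\in I}$. Call the result $\hat K_I$.

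2. Let $\mathcal F$ consist of the following polynomials, for all such $I,I'$, all $j\le m$, and all real coefficients:
$$f(x)=a(x-X_j)^T(\hat K_I-\hat K_{I'})(x-X_j)+\sum_{i\le m}b_i\,x^T\hat K_IX_i+c.$$

3. Call $f$ *clean* if at most a fraction $2\beta$ of $X_{m+1},\dots,X_n$ satisfy $R^{-2}\le|f|\le R^2$.

4. Find $G^2$ clean polynomials, with repetition allowed, such that the pattern $(1\{|f_j(x)|\le1\})_j$ takes $G$ distinct values, each on at least a fraction $\pi_0/2$ of these observations. These values define the clusters.

Other patterns are labeled arbitrarily. If the search fails, the whole rule is arbitrary.

**Proposition 3.** *For all $\varepsilon,\pi_0>0$ there are $\alpha$ and $C$ with the following property. Suppose that an estimator based on $N$ observations is $(\rho,\alpha)$-accurate on a class containing every $\Sigma_g$. If $n\ge CN$ and $J\ge C\rho$, then the rule above has $\mathcal R\le\varepsilon$.*

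### 2.3. Nonasymptotic Theory

**Theorem 1.** *For all $\varepsilon,\pi_0>0$ and $k$ there is $C$ such that, in the separable model under (K) or (U), the proposed rule has $\mathcal R\le\varepsilon$ whenever*

$$n\ge C\Big\{\frac{\sqrt p\log(2p)}q+\log^2(2p)\Big\},\qquad J\ge C\Big(1+\sqrt{\frac{pq}n}\Big).$$

**Theorem 2.** *For all $\varepsilon,\pi_0>0$ there is $C$ with the following property. If every $K_g$ lies in a known $D$-dimensional subspace of $\mathrm{Sym}_d$, the proposed rule has $\mathcal R\le\varepsilon$ whenever*

$$n\ge C\sqrt D\log(2d),\qquad J\ge C\Big(1+\sqrt{\frac{d+D}n}\Big).$$

**Proof of Theorems 1 and 2.** Take $\alpha$ and $C$ from Proposition 3, and put $N=\lfloor n/C\rfloor$. Proposition 2 then gives Theorem 1.

For Theorem 2, apply Proposition 1 with $\alpha/3$ and use Markov's inequality. A large constant in the sample size condition makes $1/N+D/N^2$ as small as required. Since $\|A\|\le\|A\|_*$, estimator (3) is $(\rho,\alpha)$-accurate with $\rho=C'\{1+\sqrt{(d+D)/N}\}$. □

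**Theorem 3.** *Consider two clusters with equal weights and a common covariance.*

*(a) If $\Sigma=I_d$ is known and $J=\lambda(1+\sqrt{d/n})$, the minimax risk is at least*

$$\tfrac12\big[1-\{1-e^{-\lambda(1+\lambda)^2}\}^{1/4}\big].$$

*In each of the following cases, the minimax risk equals $1/2$ for every $J>0$.*

*(b) The model is separable, $V=I$, $U$ is unrestricted, and $(n+2)q<p$. The means may be required to differ in only one entry.*

*(c) The model is separable, $V=I$, and $(n+2)q\le\sqrt{2p}-3$. The row graph is a certain known graph of maximum degree at most six, and all its edges have strength at least $1/4$.*

*(d) The data are $p\times p$ images, and the graph of $\Sigma^{-1}$ lies in the eight-neighbor pixel lattice, with $n\le p-3$. The same holds for the four-neighbor lattice with $n\le\lfloor p/2\rfloor-3$.*

**Corollary 1.** *Fix $G=2$, $\pi_0\le1/2$ and $k$. Assume (K), and let $n/\{\sqrt p\log(2p)/q+\log^2(2p)\}\to\infty$. The minimax risk over mixtures with separation at least $J$ tends to zero if and only if $J/(1+\sqrt{pq/n})\to\infty$.*

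**Proof.** Sufficiency follows from Theorem 1 with arbitrarily small $\varepsilon$. If the ratio is bounded along a subsequence, Theorem 3(a) bounds the risk away from zero there. □

## 3. Examples

### 3.1. Square Images

The eight-neighbor pattern on a $p\times p$ image has at most $5p^2$ parameters. By Theorem 2, order $p\log p$ images suffice to cluster at the separation $1+p/\sqrt n$, which is the known-covariance rate. By Theorem 3(d), $p-3$ images do not suffice at any separation. The four-neighbor model also needs order $p$ images, although its graph is planar and its MLE exists with four centered observations.

A Kronecker product of two tridiagonal precision matrices has the eight-neighbor pattern. For this separable submodel, Theorem 1 needs only order $\log^2p$ images.

The smallest Fashion-MNIST experiment in [3] uses twenty $28\times28$ training images. At that size, Theorem 3(d) shows that the sparsity pattern alone cannot support a worst-case guarantee.

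### 3.2. Many Sites and Few Occasions

Suppose that the rows are $p$ sites and the columns are $q\ll p$ occasions. If only the mean is sparse, as in [2], Theorem 3(b) requires about $p/q$ observations. Adding bounded-degree precision graphs, under (K) or (U), reduces this to $\sqrt p/q$ up to logarithmic terms. This quantifies the benefit of the additional assumption made in [3]. Theorem 3(c) shows that the reduction goes no further in general, even when the graph is known.

## 4. Conclusions

For the bounded-degree models studied here, the worst-case cost of unknown precision matrices is concentrated at one sample size. Below about $\sqrt p/q$ observations, clustering can be impossible at every separation. Above this size, up to logarithmic terms, the separation needed has the same order as with known covariance.

The results have several limitations. The procedure is not the penalized EM algorithm of [3], and it is not computationally efficient. The constants depend on the target risk, the smallest weight and the degree. Unknown graphs with arbitrarily weak edges are not covered. Finally, the instances in Theorem 3(b)–(d) are ill-conditioned, so those bounds do not apply under fixed eigenvalue bounds.

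## Appendix A. A Comparative Overview Table

Logarithmic terms are omitted. Separation is stated on the scale of $J$.

| Result | Covariance model | Cluster-specific | Sample size | Separation |
|---|---|---|---|---|
| Ref. [9] | Known | No | No restriction | $1+\sqrt{d/n}$ |
| Ref. [10] | Arbitrary | No | $d$ | $1$ |
| Ref. [11] | Separable | Estimation only | $p/q$ | Not applicable |
| Theorem 1 | Separable, bounded degree, (K) or (U) | Yes | $1+\sqrt p/q$ | $1+\sqrt{pq/n}$ |
| Theorem 2 | Known linear precision pattern | Yes | $\sqrt D$ | $1+\sqrt{(d+D)/n}$ |

## Appendix B. Proof of Proposition 1

The construction is equivariant. We may thus replace $L$ by $\Sigma^{1/2}L\Sigma^{1/2}$ and assume that $\Sigma=I\in L$. Let $P_L$ be the orthogonal projection onto $L$, and let $A_1,\dots,A_D$ be an orthonormal basis of $L$. The subspaces constructed below are used only in the analysis.

### Appendix B.1. Removing a Few Directions

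The potential in the next proof is a regularized volumetric barrier [20].

**Lemma B1.** *Let $t,\eta>0$. There are a subspace $H\subset\mathbb R^d$ of dimension $r\le2D\log(1+1/\eta)/t$ and a space $L_{22}$ of symmetric matrices on $H^\perp$ such that:*

*(i) an orthonormal basis $(C_c)$ of $L_{22}$ satisfies $\sum_cC_c^2\preceq tI$;*

*(ii) the compression $A_{22}$ of any $A\in L$ to $H^\perp$ is within distance $\sqrt\eta\|A\|$ of $L_{22}$.*

**Proof.** For an orthogonal projection $\Pi$, let $M(\Pi)$ be the Gram matrix of the matrices $\Pi A_a\Pi$. Since $0\preceq M\preceq I$, the potential $\Phi=\log\det(M+\eta I)$ lies in an interval of length $D\log(1+1/\eta)$.

Start with $\Pi=I$. At each stage, rotate the basis of $L$ so that $M=\mathrm{diag}(\lambda_a)$, and put $E_a=\Pi A_a\Pi$. Suppose that a unit vector $u$ in the range of $\Pi$ satisfies

$$\sum_{\lambda_a\ge\eta}\|E_au\|^2/\lambda_a>t.$$

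Replace $\Pi$ by $\Pi'=\Pi-uu^T$. Then $M(\Pi')=M-M'$, where $M'$ is the Gram matrix of $E_a-\Pi'E_a\Pi'$. In particular, $M'_{aa}\ge\|E_au\|^2$. By concavity, $\Phi$ decreases by at least $\mathrm{tr}\{(M+\eta I)^{-1}M'\}>t/2$.

The process therefore stops within the stated number of steps. Take $H=\ker\Pi$ and $L_{22}=\mathrm{span}\{E_a:\lambda_a\ge\eta\}$. The stopping rule gives (i). The omitted $E_a$ are orthogonal and have squared norms below $\eta$, which gives (ii). □

### Appendix B.2. Shifting the Sufficient Statistic

We next construct a perturbation of the data that moves the sufficient statistic in a prescribed direction. Errors are corrected successively on fresh blocks, as in the golfing scheme of [21].

**Lemma B2.** *Let $Z$ be a standard Gaussian $d\times N$ matrix. Let $0<\eta<1/2$ and $N\ge C\sqrt D\log(2d/\eta)$. There are functions $\xi_A(Z)\in\mathbb R^{d\times N}$ and $\sigma_A(Z)\in\mathbb R$, linear in $A\in L$, such that*

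$$E\langle\xi_A,\nabla F(Z)\rangle=E\{\sigma_AF(Z)\}\tag{B1}$$

*for smooth bounded $F$ with polynomially bounded gradient. With $R_A=A-\xi_AZ^T-Z\xi_A^T$, they satisfy*

$$E\|P_LR_A\|^2\le\eta\|A\|^2,\qquad E\|\xi_A\|^2+E\sigma_A^2\le C\mathcal Q(A)/N.$$

*Here $\mathcal Q$ is a quadratic form with $\|A\|^2\le\mathcal Q(A)\le(1+D/N)\|A\|^2$ and $\sum_a\mathcal Q(A_a)\le2D$.*

**Proof.** Put $t=\lceil\sqrt D\rceil$ and $m=\lceil C_1\log(2d/\eta)\rceil$, with $C_1$ large. Apply Lemma B1 with accuracy $2^{-m}$, so that $r\le4m\sqrt D$. Write matrices in blocks according to $H\oplus H^\perp$, omitting empty blocks.

Let $L_{21}=\{A_{21}:A\in L\}$ have an orthonormal basis $(E_c)$, and set $\Lambda=\sum_cE_c^TE_c$. Then $\mathrm{tr}\,\Lambda\le D$. Define

$$\mathcal Q(A)=\|A\|^2+\mathrm{tr}(\Lambda A_{11}^2)/N.$$

Bessel's inequality gives $\sum_a(A_a)_{11}^2\preceq rI$. Since $r\le N$, the stated properties of $\mathcal Q$ follow. Let $P_{21}$ and $P_{22}$ be the projections onto $L_{21}$ and $L_{22}$.

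Take three groups of $b=\lfloor N/3\rfloor$ columns of $Z$. Group $i$ has upper part $F_i$, with $r$ rows, and lower part $Y_i$. Put $\nu=b-r$. For large $C$, we have $\nu\ge\max(N/5,8tm,8)$. The field $\xi_A$ has components $\xi_1,\xi_2,\xi_3$ on $F_1,Y_2,Y_3$, respectively, and is zero elsewhere.

*Step 1: the upper left block.* Put $W=F_1F_1^T$ and $\xi_1=\frac12A_{11}W^{-1}F_1$. Then $\xi_1F_1^T+F_1\xi_1^T=A_{11}$. Direct differentiation gives

$$\sigma_1=\langle\xi_1,F_1\rangle-\mathrm{div}\,\xi_1=\tfrac12\mathrm{tr}[A_{11}\{I-(\nu-1)W^{-1}\}].$$

The first two inverse Wishart moments [22] give $E\sigma_1=0$ and

$$E\xi_1\xi_1^T=\frac{A_{11}^2}{4(\nu-1)},\qquad E\sigma_1^2=\frac{(\mathrm{tr}A_{11})^2+(\nu-1)\|A_{11}\|^2}{2\nu(\nu-3)}\le\frac{C\|A\|^2}N.$$

The same moment bounds justify Gaussian integration by parts in $F_1$.

*Step 2: the off-diagonal block.* Step 1 contributes $Y_1\xi_1^T$ to this block. Put

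$$B=A_{21}-P_{21}(Y_1\xi_1^T),\qquad \xi_2=B(F_2F_2^T)^{-1}F_2,\qquad \sigma_2=\langle\xi_2,Y_2\rangle.$$

Then $\xi_2F_2^T=B$, and $\xi_2$ does not depend on $Y_2$. Averaging over $Y_1$ gives

$$E\|B\|^2=\|A_{21}\|^2+\frac{\mathrm{tr}(\Lambda A_{11}^2)}{4(\nu-1)}\le C\mathcal Q(A).$$

Moreover, $E\sigma_2^2=E\|\xi_2\|^2=E\|B\|^2/(\nu-1)$.

*Step 3: the lower right block.* Put $T_0=P_{22}(A_{22}-\xi_2Y_2^T-Y_2\xi_2^T)$. By Lemma B1(i),

$$E\|T_0\|^2\le\|A_{22}\|^2+4tE\|\xi_2\|^2\le C\mathcal Q(A).$$

Let the columns of $O$ be an orthonormal basis of $\ker F_3$, chosen as a function of $F_3$. Conditionally on $F_3$, the matrix $Y_3O$ has $\nu$ standard Gaussian columns. Take from them disjoint blocks $Y^{(1)},\dots,Y^{(m)}$ of sizes $b_1=\lfloor\nu/2\rfloor$ and $b_j=4t$ for $j\ge2$. Define recursively

$$\xi^{(j)}=\frac{T_{j-1}Y^{(j)}}{2b_j},\qquad T_j=T_{j-1}-P_{22}(\xi^{(j)}Y^{(j)T}+Y^{(j)}\xi^{(j)T}).$$

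Set $\xi_3=(\xi^{(1)},\dots,\xi^{(m)},0)O^T$. Then $\xi_3F_3^T=0$, so the first two blocks are unaffected. Integration by parts in $Y^{(j)}$ produces

$$\sigma^{(j)}=\frac{\mathrm{tr}(T_{j-1}Y^{(j)}Y^{(j)T})-b_j\,\mathrm{tr}\,T_{j-1}}{2b_j}.$$

Given the preceding blocks, $\langle C_c,T_j\rangle$ is centered and has variance at most $2\|C_cT_{j-1}\|^2/b_j$. Hence

$$E\|T_j\|^2\le\frac{2t}{b_j}E\|T_{j-1}\|^2,\qquad E\|\xi^{(j)}\|^2+E(\sigma^{(j)})^2=\frac{3E\|T_{j-1}\|^2}{4b_j}.$$

The first bound contracts by at least $1/2$ at every step, and by $2t/b_1$ at the first step. Summing the second expression therefore gives at most $3E\|T_0\|^2/(2b_1)$.

Put $\sigma_A=\sigma_1+\sigma_2+\sum_j\sigma^{(j)}$. Then (B1) holds. The summands are martingale differences, so the bound on $E\|\xi_A\|^2+E\sigma_A^2$ follows.

*Step 4: the residual.* By construction,

$$(R_A)_{11}=0,\qquad (R_A)_{21}\perp L_{21},\qquad P_{22}(R_A)_{22}=T_m.$$

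Lemma B1(ii) thus yields

$$\|P_LR_A\|\le\|T_m\|+2^{-m/2}\|(R_A)_{22}\|.$$

We have $E\|\xi_2Y_2^T\|^2\le dE\|\xi_2\|^2$ and $E\|\xi^{(j)}Y^{(j)T}\|^2\le(d+2)E\|T_{j-1}\|^2$. Minkowski's inequality and the geometric decay give $E\|(R_A)_{22}\|^2\le Cd\mathcal Q(A)$. Consequently,

$$E\|P_LR_A\|^2\le Cd\,2^{-m}(1+D)\|A\|^2.$$

Since $D\le d^2$, this is at most $\eta\|A\|^2$ for large $C_1$. □

### Appendix B.3. The Pilot Estimator

Now let $N$ denote the size of each half of the sample, and allow constants to depend on $\alpha$. Let $Z$ be the first half and put $S=ZZ^T/N$.

Apply Lemma B2 with $\eta=\alpha/(40D)$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$\sum_a\|P_LR_{A_a}\|^2\le\tfrac14,\qquad\sum_a\|\xi_{A_a}\|^2\le CD/N,\qquad\mathrm{tr}\,S\le Cd.$$

On this event, every $A\in L$ satisfies

$$\|A\|^2=\langle A,R_A\rangle+2\langle AZ,\xi_A\rangle\le\tfrac12\|A\|^2+C\sqrt{D/N}\,\|AZ\|\|A\|.$$

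Thus $\|A\|^2\le CD\,\mathrm{tr}(A^2S)$. If $A\succeq0$, it follows that $\|A\|\le CD\,\mathrm{tr}(AS)$.

The negative log-likelihood is therefore coercive, and $K_0$ exists. Its score equations in the directions $K_0$ and $I$ give $\mathrm{tr}(K_0S)=d$ and $\mathrm{tr}\,K_0^{-1}=\mathrm{tr}\,S$. Hence

$$\kappa^{-1}I\preceq K_0\preceq\kappa I,\qquad\kappa=Cd^3.\tag{B2}$$

### Appendix B.4. The Final Estimator

Condition on a pilot satisfying (B2), and let $Z$ now be the second half. Choose $\tau=\alpha/(\kappa\sqrt d)$. Write $I=\sum_a\theta_aB_a$. Then $\|\theta\|=\|K_0^{-1}\|\le\kappa\sqrt d$.

The integral $\omega$ is finite, because $K_0\in L$ is positive definite and so $\|s(x)\|\ge c\|x\|^2$. The data density is proportional to $e^{-\theta^Ts(x)/2}$. Completing the square shows that

$$f(y)\propto\omega(y)e^{-\theta^Ty/2}$$

is the density of $y=s(Z)+\tau\zeta-\tau^2\theta/2$. Its total variation distance from the law of $s(Z)+\tau\zeta$ is at most $\tau\|\theta\|/4\le\alpha/4$. Evaluating (3) at $y$ instead gives the error

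$$\Xi=2\sum_a\partial_a\log f(y)\,B_a.$$

As $\Xi\in L$, it suffices to consider $A\in L$.

Put $\mathcal B(A)=(\langle B_a,A\rangle)_a$. By (B2), $\|\mathcal B(M)\|\le\kappa\|P_LM\|$ for every symmetric $M$.

Apply Lemma B2 with $\eta=\tau^2/(\kappa^2N)$. This is allowed because $\log(1/\eta)\le C\log(2dN)$. Indeed, as $D\le d^2$, the hypothesis with a large constant implies $N\ge C'\sqrt D\log(2dN)$ for any prescribed $C'$.

The derivative of $s(Z)$ along $\xi_A$ is $\mathcal B(A)-\mathcal B(R_A)$. For a smooth compactly supported $\phi$, use (B1) and then integrate by parts in $\zeta$. This gives

$$E\{\mathcal B(A)^T\nabla\phi(y)\}=E[\phi(y)\{\sigma_A+\mathcal B(R_A)^T\zeta/\tau\}].$$

The left side also equals $-E\{\phi(y)\mathcal B(A)^T\nabla\log f(y)\}$. Therefore

$$\langle A,\Xi\rangle=-2E\{\sigma_A+\mathcal B(R_A)^T\zeta/\tau\mid y\}.$$

Jensen's inequality yields

$$E\langle A,\Xi\rangle^2\le4\big(E\sigma_A^2+\kappa^2\eta\|A\|^2/\tau^2\big)\le C\mathcal Q(A)/N.$$

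This is the directional bound. Summing over $A=A_a$ gives the Frobenius bound. Set $\Xi=0$ when (B2) fails. The total variation error is then at most $3\alpha/4$. □

## Appendix C. Proof of Proposition 2

### Appendix C.1. Random Rotation

The following second-moment calculation is of the type used for covariance testing in [23].

**Lemma C1.** *Let $2\le q\le p$, let $Z$ be a standard Gaussian $p\times q$ matrix, and let $O$ be an independent Haar orthogonal $q\times q$ matrix. Suppose that $\Gamma\in\mathrm{Sym}_q$ is traceless and $\|\Gamma\|^2\le\gamma q/p$, where $\gamma$ is below a small absolute constant. Then the $\chi^2$ divergence of the law of $Z(I+\Gamma)^{1/2}O$ from that of $Z$ is at most $C\gamma^2$.*

**Proof.** We first show that, for symmetric $A,B$ with $\|A\|\|B\|\le cq$,

$$Ee^{\mathrm{tr}(AOBO^T)}\le\exp\{\mathrm{tr}A\,\mathrm{tr}B/q+C\|A\|^2\|B\|^2/q^2\}.\tag{C1}$$

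We may assume that $\mathrm{tr}B=0$. Write a standard Gaussian $q\times q$ matrix in polar form $Y=OS$, with $O$ and $S$ independent. The law of $S$ is invariant under orthogonal conjugation. By irreducibility, $E(SBS)=\kappa B$ for all traceless symmetric $B$, with one scalar $\kappa$.

Taking the trace of the map $B\mapsto E(SBS)$ on $\mathrm{Sym}_q$ gives

$$\kappa\{q(q+1)/2-1\}=\tfrac12E(\mathrm{tr}S)^2+q^2/2-q.$$

Since $\|Y\|^2\le\|Y\|_{op}\,\mathrm{tr}S$ and $E\|Y\|_{op}^2\le Cq$, Cauchy–Schwarz gives $E(\mathrm{tr}S)^2\ge cq^3$. Hence $\kappa\ge cq$.

Let $a_i$ and $b_j$ be the eigenvalues of $A$ and $B$. Jensen's inequality, conditional on $O$, bounds the left side of (C1) by

$$Ee^{\mathrm{tr}(AYBY^T)/\kappa}=\prod_{i,j}(1-2a_ib_j/\kappa)^{-1/2}.$$

Since $\sum_{i,j}a_ib_j=0$, (C1) follows.

Now put $M=\Gamma O\Gamma O^T$. A Gaussian integral gives

$$1+\chi^2=E\det(I-M)^{-p/2}\le E\exp\{\tfrac p2(\mathrm{tr}M+\|M\|^2)\}.$$

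Here $\|M\|^2=\mathrm{tr}(\Gamma^2O\Gamma^2O^T)$. Apply Cauchy–Schwarz, and then (C1) with $(A,B)=(p\Gamma,\Gamma)$ and $(p\Gamma^2,\Gamma^2)$. Each factor is at most $e^{C\gamma^2}$. □

### Appendix C.2. Construction of the Estimator

Use four independent batches, and let $N$ denote the size of each. Constants depend on $\alpha$ and $k$, but not on the constant in the hypotheses, which is chosen large at the end. Each of the finitely many events below is arranged to fail with probability at most $\alpha/20$. If $q=1$, take $\hat\Theta=\hat K_2=1$ and omit Steps 1 and 3.

*Step 1: a rough column precision.* We use the square case of [11, Theorem 2.7]. For $q\ge2$, $t\ge1$ and $N\ge Ct^2\log^2(2q)$, the MLE from $N$ centered $q\times q$ matrix normal observations estimates each suitably normalized precision factor with relative spectral error $O(t\log q/\sqrt N)$. The probability is at least $1-e^{-cqt^2}$, with no condition on the factors.

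Apply this to the first $q$ rows of the first batch. We obtain $\hat\Theta$ such that the eigenvalues of $V^{1/2}\hat\Theta V^{1/2}$ are within a factor of two of one another.

*Step 2: nearly uncorrelated rows.* From the second batch, form $S=\sum_iX_i\hat\Theta X_i^T$. In distribution,

$$S=c_1\sum_{j\le Nq}w_jy_jy_j^T,$$

where $c_1>0$, the $y_j$ are independent $N(0,U)$ vectors, $\sum_jw_j=1$, and $0<w_j\le2/(Nq)$. Bernstein's inequality [24] and a union bound give

$$\|c_1^{-1}U_W^{-1/2}S_WU_W^{-1/2}-I\|_{op}\le\epsilon_1=C\sqrt{\log(2p)/(Nq)}\tag{C2}$$

for all principal submatrices indexed by sets $W$ of size at most $2k+1$.

Under (U), this identifies the row graph by the argument of [13]. For a vertex $v$, consider sets $T,T'$ of at most $k$ other vertices. Accept $T$ if, for all $T'$ and $j\in T'\setminus T$, the partial correlation of $v$ and $j$ computed from $S_{\{v\}\cup T\cup T'}$ is at most $C\epsilon_1$ in absolute value. Choose this constant to bound the errors in partial correlations implied by (C2).

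If a set contains $v$ and all its neighbors, marginalizing to it preserves row $v$ of the precision matrix and does not increase the other diagonal entries. Thus the true neighborhood is accepted. A set that misses a neighbor is rejected by taking $T'$ to be the true neighborhood. The smallest accepted set is therefore correct.

Using this graph, or the known graph under (K), choose an independent set of at least $p/(k+1)$ vertices. For each of its vertices $v$, let $W$ be the closed neighborhood and put

$$b_v=S_W^{-1}e_v/(e_v^TS_W^{-1}e_v)^{1/2},$$

padded with zeros. The population version is $b_v^0=U^{-1}e_v/\sqrt{(U^{-1})_{vv}}$. The vectors $U^{1/2}b_v^0$ are orthonormal, and (C2) gives $\|U^{1/2}(\sqrt{c_1}b_v-b_v^0)\|\le C\epsilon_1$.

Let $B$ have rows $b_v^T$. Then $\sqrt{c_1}BU^{1/2}=O_0+E$, where $O_0$ has orthonormal rows. The sample size condition ensures that each row of $E$ has norm at most $1/2$ and that $\|E\|^2\le\sqrt p$. Hence $T=c_1BUB^T$ satisfies

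$$\mathrm{tr}\,T\ge\frac p{4(k+1)},\qquad\|T\|\le\sqrt p+2\|E\|+\|E\|^2\le4\sqrt p.\tag{C3}$$

*Step 3: an accurate column precision.* From the third batch, form $S'=\sum_iX_i^TB^TBX_i$. This is a multiple of a weighted sum of outer products of independent $N(0,V)$ vectors. By (C3), the weights, normalized to sum to one, have Euclidean norm at most $C/\sqrt{Np}$ and maximum at most $C/(N\sqrt p)$.

Since $N\ge\log(2p)$, the analog of (C2) holds with error $C\sqrt{\log(2p)/(Np)}$. Under (U), we recover the column graph as in Step 2.

Let $L_2$ be the space of symmetric matrices supported on the column graph and the diagonal. Put $\tilde L_2=V^{1/2}L_2V^{1/2}$, which contains $I$ and has dimension at most $(k+1)q$. Write $V^{-1/2}S'V^{-1/2}=c_2(I+\Upsilon)$, with $E\Upsilon=0$. Then $E\langle A,\Upsilon\rangle^2\le C\|A\|^2/(Np)$. With the required probability,

$$e^2:=\|P_{\tilde L_2}\Upsilon\|^2\le Cq/(Np).$$

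Let $\hat K_2$ minimize $\mathrm{tr}(KS')-\log\det K$ over positive definite $K\in L_2$. In the coordinates $c_2V^{1/2}KV^{1/2}=I+A$, the objective, minus its value at $A=0$, is

$$\langle A,\Upsilon\rangle+\mathrm{tr}A-\log\det(I+A)\ge\|A\|^2/3-e\|A\|$$

for $\|A\|\le1/2$. By convexity, the minimizer exists and has $\|A\|\le4e$. Normalizing its trace, we obtain

$$V^{1/2}\hat K_2V^{1/2}=c_3(I+\Gamma),\qquad\mathrm{tr}\,\Gamma=0,\qquad\|\Gamma\|^2\le Cq/(Np).\tag{C4}$$

For $q=1$, this holds with $\Gamma=0$.

*Step 4: the row precision.* Condition on the first three batches. Replace each matrix in the fourth by $X_i\hat K_2^{1/2}O_i$, with independent Haar orthogonal $O_i$. Its law is that of $(c_3U)^{1/2}Z(I+\Gamma)^{1/2}O_i$.

By Lemma C1 with $\gamma=C/N$, the $Nq$ resulting columns are jointly within total variation distance $C/\sqrt N$ of independent $N(0,c_3U)$ vectors. Apply Proposition 1 to them, with $D\le(k+1)p$, to obtain $\hat K_1$. Output $\hat K_2\otimes\hat K_1$.

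Up to an arbitrarily small total variation error, the relative error of this estimator is

$$\Xi=\Gamma\otimes I+(I+\Gamma)\otimes\Xi_1,$$

where

$$E\|\Xi_1\|^2\le\frac{Cp}{Nq},\qquad E\langle A_1,\Xi_1\rangle^2\le\vartheta^2\|A_1\|^2,\qquad\vartheta^2=C\Big\{\frac1{Nq}+\frac p{(Nq)^2}\Big\}.$$

*Step 5: verification of (2).* Put $\rho_0=1+\sqrt{pq/N}$. The first term of $\Xi$ has spectral norm at most $C/\sqrt N$ and squared Frobenius norm at most $Cq/N\le C\rho_0$. The second term has expected squared Frobenius norm at most $Cp/N\le C\rho_0^2$.

For fixed $A$, write $\langle A,(I+\Gamma)\otimes\Xi_1\rangle=\langle A_1,\Xi_1\rangle$. By duality,

$$\|A_1\|\le2\min\{\|A\|_*,\sqrt q\|A\|\}.$$

The sample size condition makes $\vartheta$ and $1/N$ as small as required. It also gives $q\vartheta^2\le C(1+\sqrt p/N)\le C\rho_0$. Markov's inequality now proves (2) with $\rho=C\rho_0$. □

## Appendix D. Proof of Proposition 3

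Write $\|f\|_g$ for the $L^2(P_g)$ norm. We use the Carbery–Wright inequality [25]: a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies

$$P\{|f|\le t(Ef^2)^{1/2}\}\le C\sqrt t.\tag{D1}$$

### Appendix D.1. A Separating Polynomial for Each Pair

The distinction between mean, spectral and Frobenius separation follows [26]. Separating polynomials are also used in [27].

**Lemma D1.** *For each $S>1$ and $\alpha\in(0,1)$ there is $C$ with the following property. Condition on labels for which each cluster has at least $4(N+1)$ of the first $m$ observations. Fix $g\ne l$, and suppose that $J_{gl}\ge C\rho$. With probability at least $1-C_0\alpha$, where $C_0$ is absolute, some $f\in\mathcal F$ satisfies $\|f\|_l>S\|f\|_g$ or $\|f\|_g>S\|f\|_l$.*

**Proof.** Write $J=J_{gl}$. Choose affine coordinates in which $P_g=N(0,I)$ and $P_l=N(\delta,\Psi)$. If $\psi_j$ are the eigenvalues of $\Psi$, then

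$$2J=\|\delta\|^2+\delta^T\Psi^{-1}\delta+J_0,\qquad J_0=\sum_j(\psi_j-1)^2/\psi_j.$$

Split each cluster into disjoint groups of size $N+1$. Contrasts within a group are independent centered Gaussian vectors. We use separate groups for precision estimators and for auxiliary vectors.

Each random bound below holds with conditional probability at least $1-\alpha$, by (2), Markov's inequality or (D1). Only an absolute number of such bounds is used. The constants $C_\alpha$ depend only on $\alpha$. We choose $\eta\le1/4$ small in terms of $S$ and $\alpha$, and then take $\eta J/\rho$ large.

*Case 1: one of $\|\delta\|^2$, $\delta^T\Psi^{-1}\delta$, $\psi_{\max}$ and $1/\psi_{\min}$ is at least $\eta J$.*

After exchanging $g$ and $l$ if necessary, we have $\|v\|^2\ge\eta J$, where $v$ is either $\delta$ or $\sqrt{\psi_{\max}}$ times a leading unit eigenvector of $\Psi$. For $f(x)=w^Tx$,

$$\|f\|_g=\|w\|,\qquad\|f\|_l^2\ge\max\{(w^Tv)^2,\ w^T\Psi w\}.$$

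Let $K$ be an estimator from cluster $g$, expressed in these coordinates. By (2),

$$v^TKv\ge\|v\|^2/2,\qquad\|K\|_{op}\le2\rho,\qquad\|K\|\le2\rho\sqrt N.$$

The class $\mathcal F$ contains $w^Tx$ whenever $w$ is $K$ times a contrast of the first $m$ observations. The coefficients of the contrast need not be known, since all are searched.

Suppose that $y_1,\dots,y_N$ are independent $N(0,\Omega)$ contrasts and that $e$ is a unit vector. Put $\gamma_i=e^T\Omega^{-1/2}y_i$. Conditionally on $\gamma$, in distribution,

$$\frac{\sum_i\gamma_iy_i}{\|\gamma\|^2}=\Omega^{1/2}e+\frac{\Omega^{1/2}(I-ee^T)\zeta}{\|\gamma\|},\qquad\zeta\sim N(0,I),\tag{D2}$$

and $\|\gamma\|^2\ge N/C_\alpha$. Put $t=\|v\|\sqrt\rho$, so that $t\ge\rho$. There are three possibilities.

(i) If $\mathrm{tr}(K\Psi K)\ge Nt^2$, take $w=Ky$ with $y$ a standard Gaussian contrast from cluster $g$. Then $w^T\Psi w\ge Nt^2/C_\alpha$ and $\|w\|^2\le C_\alpha N\rho^2$.

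(ii) If $\|Kv\|\ge t$, use (D2) in cluster $g$ with $e=Kv/\|Kv\|$. Multiply the result by $K$ to obtain $w$. Then $w^Tv=\|Kv\|\ge t$ and $\|w\|\le C_\alpha\rho$.

(iii) Otherwise, choose a contrast $v+\xi$, where $\xi$ is conditionally centered Gaussian with covariance at most $C_\alpha(I+\Psi)/N$. For $v=\delta$, use a difference of group averages. For the eigenvector, use (D2) in cluster $l$. Put $w=K(v+\xi)$. Since (i) and (ii) do not apply, $\|w\|\le C_\alpha t$. The variable $w^Tv$ is conditionally Gaussian with mean at least $\|v\|^2/2$, so $|w^Tv|\ge\|v\|^2/C_\alpha$.

In all three situations,

$$\|f\|_l^2/\|f\|_g^2\ge\|v\|^2/(C_\alpha\rho)\ge\eta J/(C_\alpha\rho)>S^2.$$

*Case 2: all four quantities are below $\eta J$.*

Now $3J/2\le J_0\le2J$. Take one estimator $I+\Xi_0$ from cluster $g$ and two from cluster $l$. Write the latter as

$$\Psi^{-1}+B_i,\qquad B_i=\Psi^{-1/2}\Xi_i\Psi^{-1/2},\qquad i=1,2.$$

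Each $\Xi_i$ obeys (2), since Definition 1 is invariant under orthogonal changes of the whitened coordinates.

Split the eigenvalues of $\Psi$ at two. This writes $\Psi-I$ as the sum of a matrix with nuclear norm at most $4J$ and a matrix with squared Frobenius norm at most $4J$. The same holds for $\Psi^{-1}-I$. With $A=\Psi-I+\delta\delta^T$, (2) therefore gives

$$|\langle A,\Xi_0\rangle|,\ |\langle A,B_1\rangle|\le J/20+2\sqrt{\rho J}\le J/10.\tag{D3}$$

For the second bound, we used $\Psi^{-1/2}A\Psi^{-1/2}=I-\Psi^{-1}+\Psi^{-1/2}\delta\delta^T\Psi^{-1/2}$.

(iv) Suppose that $\|B_1\|\le\sqrt\eta J$. Let $Q=\Psi^{-1}-I+B_1-\Xi_0$, which is a difference of two estimators. Since $\|\Psi^{-1}-I\|^2\le J_0/\psi_{\min}\le2\eta J^2$, we have $\|Q\|\le4\sqrt\eta J$.

Take a further observation $y$ from cluster $g$. Put $f(x)=(x-y)^TQ(x-y)-c$, with $c$ chosen so that $E_gf=0$. Then

$$\|f\|_g^2=2\|Q\|^2+4\|Qy\|^2\le C_\alpha\eta J^2,\qquad E_lf=\langle Q,A\rangle-2\delta^TQy.$$

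Now $\langle\Psi^{-1}-I,\Psi-I\rangle=-J_0$ and $|\delta^T(\Psi^{-1}-I)\delta|\le\eta J$. Together with (D3), these give $|\langle Q,A\rangle|\ge J$. By (D1), applied to $y$, we have $|E_lf|\ge J/C_\alpha$. The squared norm ratio is at least $1/(C_\alpha\eta)>S^2$.

(v) Suppose that $\|B_1\|>\sqrt\eta J$. Write $\Psi^{-1/2}=R'+R''$, where $R''$ retains the eigenspaces with $\psi_j<1/2$. Then $\|R'\|_{op}^2\le2$ and $\|R''\|^2\le8J$.

The matrix $\Psi^{-1/2}B_1\Psi^{-1/2}$ is the sum of $R'B_1R'$ and the symmetric matrix $R''B_1\Psi^{-1/2}+R'B_1R''$. The former has Frobenius norm at most $2\|B_1\|$. The latter has nuclear norm at most

$$2\sqrt{8J}\sqrt{\eta J}\,\|B_1\|\le6\|B_1\|^2.$$

Condition on $B_1$ and apply (2) to $\Xi_2$. This yields

$$|\langle B_1,B_2\rangle|\le2\sqrt\rho\|B_1\|+0.06\|B_1\|^2\le\|B_1\|^2/4.$$

Hence $\|B_1-B_2\|^2\ge\eta J^2/2$.

Take a further observation $y$ from cluster $l$. Put $f(x)=(x-y)^T(B_1-B_2)(x-y)-c$, with $E_lf=0$. Then

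$$\|f\|_l^2\le C_\alpha\|\Xi_1-\Xi_2\|^2\le 4C_\alpha\rho^2,\qquad\|f\|_g^2\ge2\|B_1-B_2\|^2\ge\eta J^2.$$

The norm ratio again exceeds $S$. □

### Appendix D.2. Selection without Labels

Choose $\beta=\min(\varepsilon,\pi_0)/(10G^2)$. By (D1) and Chebyshev's inequality, there is $R\ge2$, depending only on $\beta$, such that

$$P_g\{\|f\|_g/R<|f|<R\|f\|_g\}\ge1-\beta\tag{D4}$$

for all nonzero polynomials $f$ of degree at most two.

Put $S=R^{7G}$. Take $\alpha$ small and $m=\lceil C_1N\rceil$ with $C_1$ large. With probability at least $1-\varepsilon/4$, every cluster is sufficiently represented and Lemma D1 supplies a polynomial for every pair.

Condition on the first $m$ observations and the randomization. The class $\mathcal F$ is a union of at most $m4^m$ vector spaces of dimension at most $m+2$, each containing the constants. By Sauer's lemma, its threshold sets have Vapnik–Chervonenkis (VC) dimension $O(m)$.

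The sets in Steps 3 and 4 are Boolean combinations of $O(G^2)$ threshold sets, so their VC dimension is at most $C_Gm$. For $n\ge CN$, the VC inequality [24] shows that all their empirical probabilities are within $\beta$ of their mixture probabilities, except with probability $\varepsilon/4$. Work on this event.

*A clean polynomial does not split a cluster.* If $f$ is clean, the set $\{R^{-2}\le|f|\le R^2\}$ has mixture probability at most $3\beta<\pi_0(1-\beta)$. By (D4), no $\|f\|_g$ lies in $[R^{-1},R]$. Consequently, $P_g(|f|\le1)$ is at least $1-\beta$ or at most $\beta$ for every $g$.

*Every pair is split by a clean polynomial.* Suppose that $\|f\|_l>S\|f\|_g$, and sort the $G$ norms of $f$. Two consecutive norms between these two have ratio at least $R^7$. Rescale $f$ so that this gap contains $[R^{-3},R^3]$. By (D4), the set $\{R^{-2}\le|f|\le R^2\}$ then has mixture probability at most $\beta$. Thus $f$ is clean and separates $g$ from $l$.

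For any $G^2$ clean polynomials, each cluster has one pattern with probability at least $1-G^2\beta$. Using the polynomials just constructed makes these patterns distinct. Each has empirical frequency at least $\pi_0(1-G^2\beta)-\beta\ge\pi_0/2$, so Step 4 is feasible.

For any feasible choice, a pattern that belongs to no cluster has empirical frequency at most $(G^2+1)\beta<\pi_0/2$. The $G$ selected patterns must therefore belong to the $G$ different clusters. The conditional error is at most $G^2\beta$, and hence $\mathcal R\le\varepsilon$.

The inequalities used to select polynomials have slack. The search can thus be restricted to rational coefficients and made measurable. □

## Appendix E. Proof of Theorem 3

Use labels $\pm1$ and means $\pm\mu$. Let $e$ be the conditional error of a rule before its labels are permuted. Then $\mathcal R=\frac12-\frac12E|1-2e|$. For two independent new observations,

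$$E(1-2e)^2=E\{\hat z(X_0)z_0\,\hat z(X_0')z_0'\}.$$

Place a prior on the parameters, and condition on all $n+2$ labels. Suppose that changing the last label changes the prior-averaged law of the observations by at most $v$ in total variation. The displayed expectation, averaged over the prior, is then at most $v$. The minimax risk is therefore at least

$$(1-\sqrt v)/2.\tag{E1}$$

### Appendix E.1. Known Covariance

This is a version of the lower bound in [9] for our loss. Give $\mu$ independent coordinates uniform on $\{\pm s\}$, where $s^2=J/(4d)\le\lambda/2$. Given the first $n+1$ labeled observations, the posterior mean of the sign of $\mu_j$ is $m_j=\tanh(s\sum_iz_iX_{ij})$. With $x=(n+1)s^2$,

$$Em_j^2\le\min(1,x+x^2)\le2\min(1,x).$$

Under its two possible labels, the last observation has conditionally independent coordinates with densities $\nu(y)\{1\pm m_j\tanh(sy)\}$. Here $\nu$ is the equal mixture of $N(\pm s,1)$. The Hellinger affinity in coordinate $j$ is

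$$E_\nu\sqrt{1-m_j^2\tanh^2(sy)}\ge E_\nu\cosh(sy)^{-m_j^2}\ge e^{-m_j^2s^2(1+s^2)/2}.$$

By Jensen's inequality, the joint affinity $\mathcal A$ satisfies

$$-\log\mathcal A\le(1+s^2)\min\Big\{\frac J4,\frac{(n+1)J^2}{16d}\Big\}\le\frac{\lambda(1+\lambda)^2}2.$$

The last step follows by treating $d\le n$ and $d>n$ separately. Taking $v=\sqrt{1-\mathcal A^2}$ in (E1) proves (a).

### Appendix E.2. Unrestricted Precision

Call a matrix space $L$ *$m$-blind* if the following holds for all $J,v>0$. There are a vector $\mu$ and a compactly supported prior on positive definite $K\in L$ such that:

- $4\mu^TK\mu=J$ on the support of the prior;
- the prior-averaged laws of $m$ independent $N(a_i\mu,K^{-1})$ vectors, for $a\in\{-1,0,1\}^m$, are within total variation distance $v$ of one another.

By (E1), the minimax risk is $1/2$ if $L$ is $m$-blind with $m\ge n+2$. For matrix data, take $V=I$ and mean matrices $\pm\mu e_1^T$. The same conclusion holds if the row precision space is $m$-blind with $m\ge(n+2)q$.

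The space $\mathrm{Sym}_r$ is $(r-1)$-blind. To see this, let $x_2,\dots,x_r,\zeta$ be independent standard normal variables, and put

$$x_1=\sum_{j\ge2}b_jx_j+a\sqrt J/2+\zeta.$$

Then $\mu=\sqrt J e_1/2$ and $K_{11}=1$. Give $b$ the prior $N(0,t^2I)$.

For $r-1$ observations, the other coordinates form an almost surely invertible square matrix $Y$, whose law does not depend on $a$. Conditionally on $Y$, the first coordinates have law $N(a\sqrt J/2,I+t^2YY^T)$. As $t\to\infty$, the total variation distances between these laws tend to zero. Dominated convergence, followed by truncation of the prior to a large ball, proves the claim. Taking $r=p$ proves (b).

### Appendix E.3. Sparse Precision

**Lemma E1.** *Let $K_0\in L$ be positive semidefinite, and let the columns of $T$ be a basis of $\ker K_0$. If $T^TLT$ is $m$-blind, then so is $L$.*

**Proof.** Choose a linear map $\Theta\mapsto A(\Theta)\in L$ with $T^TA(\Theta)T=\Theta$. Choose $T_1$ such that $(T,T_1)$ is invertible and $T_1^TK_0T_1=I$. Put

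$$K_t=t^2K_0+A(\Theta),\qquad S_t=(T,t^{-1}T_1).$$

Then $S_t^TK_tS_t\to\Theta\oplus I$, uniformly on compact sets of $\Theta$. In particular, $K_t$ is positive definite on the support of the prior for large $t$.

Use the mean $T\mu$, which preserves the separation exactly. If $X\sim N(aT\mu,K_t^{-1})$, the law of $S_t^{-1}X$ converges in total variation to $N(a\mu,\Theta^{-1})\otimes N(0,I)$, uniformly on that support. The second factor does not depend on the parameters, so blindness is inherited. □

We apply the lemma to the triangular graphs studied by Colin de Verdière [28]. Take vertices $(i,j)$ with $1\le i\le j\le r$. For $i<j$, join $(i,j)$, $(i,j-1)$ and $(i+1,j)$ in a triangle. The maximum degree is at most six. Let

$$x^TK_0x=\sum_{i<j}(x_{ij}-x_{i,j-1}-x_{i+1,j})^2.$$

For any additional unused vertex, add the square of its coordinate. The kernel is parameterized by $u_i=x_{ii}$, through

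$$x_{ij}=\sum_{h=i}^j\binom{j-i}{h-i}u_h.$$

The square $x_{ij}^2$ contains $u_iu_j$ with a nonzero coefficient. All its other monomials have indices in proper subintervals of $[i,j]$. Induction on $j-i$ shows that these squares span all quadratic forms in $u$. Thus $T^TLT=\mathrm{Sym}_r$, and the pattern of the triangular graph is $(r-1)$-blind.

The lift $A(\Theta)$ can be taken diagonal. Every edge lies in exactly one of the specified triangles, and every vertex lies in at most three. All edge strengths of $K_t$ therefore exceed $1/4$ for large $t$. The largest $r$ with $r(r+1)/2\le p$ satisfies $r-1\ge\sqrt{2p}-3$, which proves (c).

With $r=p$, the triangular graph is a subgraph of the eight-neighbor $p\times p$ lattice. This proves the first assertion of (d).

For the four-neighbor lattice, put $r=\lfloor p/2\rfloor$. Represent $(i,j)$ by the two pixels $(i,2j-i)$ and $(i,2j-i+1)$. These pairs are disjoint. Every edge of the triangular graph is represented by a lattice edge between the corresponding pairs.

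Apply Lemma E1 to the sum of the squared differences within pairs and the squares of unused pixels. The restricted space contains the pattern of the triangular graph, so it is $(r-1)$-blind. This proves the second assertion. □
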